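# On a noise-stable parallel projection-proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the parallel projection-proximal point method of Anh and Chung to consistent systems of maximal monotone inclusions in a Hilbert space whose data carry errors of known size. For exact data the two methods coincide. The new iterates are always bounded. They converge strongly to the solution nearest to the initial point whenever the noise levels of each equation have lower limit zero, and this condition cannot be weakened. We also prove an error estimate that requires neither a regularization parameter nor a stopping rule. For at least two equations in an infinite-dimensional separable space, and for every error bound with modulus $\omega(t)\ge30t$, the estimate is optimal up to an absolute factor among all randomized parallel methods that use operator values and proximal steps of size at most one.

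*Keywords:* monotone operator, proximal point method, noisy data, parallel computation, lower complexity bound.

*Mathematics Subject Classifications:* 47H05, 47J06, 47J25, 65J20, 65Y05, 65Y20.

## 1. Introduction

Feasibility problems, common fixed point problems and inverse problems with several sets of measurements often take the form

$$0\in A_i(x),\qquad i=\overline{1,N},\tag{1}$$

where the $A_i$ are maximal monotone operators on a real Hilbert space $H$. We assume throughout that the solution set $S$ of (1) is nonempty, and we look for the projection $x^\dagger=P_S(x_0)$ of a given point $x_0$.

Rockafellar's proximal point algorithm [1] may fail to converge in norm [2]. Solodov and Svaiter [3] obtained norm convergence by adding a projection onto two half-spaces, a device that goes back to Haugazeau [4]; see also [5]. Anh and Chung [6] gave a parallel version for continuous operators. Their main theorem says that, with exact data, its iterates converge strongly to $x^\dagger$. They also report that the method can diverge explosively under noise.

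For exact data, rates are now known. Pang [7] proved the rate $O(k^{-1/2})$ for Haugazeau's method under a linear error bound, together with a lower bound for a class of projection methods with many constraints. Barros, Behling, Guigues and Santos [8] obtained $O(k^{-\theta/(4-2\theta)})$ for Halpern-type iterations in $\mathbb R^n$ under a Hölder error bound with exponent $\theta$.

Errors in the projection step can be handled by shrinking projection methods (see [9]), but Barshad and Censor [10] point out that perturbations are difficult to accommodate in Haugazeau's scheme. Noisy systems are usually treated by iterative regularization instead, as in [6, Theorem 3.1] and its Banach space counterpart [11, Theorem 2.2]. These results require inverse-strongly monotone or inverse uniformly accretive operators, and regularization parameters coupled to the noise. For one equation, rates of Lavrentiev regularization, including the order $\delta^{1/3}$, are given in [12].

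Our purpose is to make the projection method itself stable, given bounds for the errors as the data arrive. The results are as follows.

* The convergence theorem of [6] extends to noisy data under the sole condition $\liminf_k\delta_k^i=0$ for each $i$, where $\delta_k^i$ is the noise level of equation $i$ at iteration $k$. This condition is also necessary for convergence on all systems. Different equations may be accurate at different times, and processors may be idle for arbitrarily long periods.
* The iterates satisfy an error estimate in terms of a modulus $\omega$ that the algorithm does not need to know. Under a Hölder error bound and noise at most $\delta$, the estimate is $O(k^{-\theta/(4-2\theta)}+\delta^{\theta/(4-\theta)})$, however long the method runs.
* For $N\ge2$, $H$ separable and infinite-dimensional, and $\omega(t)\ge30t$, the estimate is optimal jointly in $k$ and $\delta$ up to an absolute factor. The competing methods may be randomized and may make any finite number of operator evaluations and proximal steps of size at most one in each round.

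Several earlier ideas are used. Cuts are relaxed according to the noise level in [13]. Aggregation and null steps come from bundle methods [14], and optimal averaging of quadratic minorants appears in [15]. The lower bound uses the resisting oracle technique [16] with the staggered offsets of [17].

Section 2 contains the algorithm and its convergence analysis, and Section 3 the lower bound. Two examples are discussed in Section 4.

## 2. Stabilized parallel projection-proximal point method

We first recall some standard facts [18]. The resolvent $J_i=(I+A_i)^{-1}$ and the map $I-J_i$ are nonexpansive on $H$. The graph of $A_i$ is sequentially weak-strong closed, and $S$ and the values of $A_i$ are closed and convex. A continuous monotone operator defined on all of $H$ is maximal monotone.

Fix $\sigma\in[0,1)$ and put

$$\tau=1-\sigma,\qquad d_0=\|x^\dagger-x_0\|,\qquad r(x)=\max_{i=\overline{1,N}}\|x-J_i(x)\|.$$

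Let $d>0$ be any number with $d\ge d_0$. We write $t_+=\max\{t,0\}$.

A *modulus* is a continuous strictly increasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$, $\omega(t)\ge t$, and $\omega(t)/t$ is nonincreasing. We shall use the condition

$$d_0-\|x-x_0\|\le\omega(r(x))\qquad\forall x\in H.\tag{2}$$

It holds if the error bound $\operatorname{dist}(x,S)\le\omega(r(x))$ is valid for $\|x-x_0\|\le d_0$. Unlike an error bound, it does not restrict the system.

**Lemma 2.1.** *Every consistent system (1) satisfies (2) for some modulus $\omega$.*

*Proof.* Let $G(t)=\sup\{(d_0-\|x-x_0\|)_+ : r(x)\le t\}\le d_0$. If $G(t)\not\to0$ as $t\to0$, there are $c>0$ and points $z_n$ with $r(z_n)\to0$ and $\|z_n-x_0\|\le d_0-c$. Since $z_n-J_i(z_n)\in A_i(J_i(z_n))$, a weak cluster point of $\{z_n\}$ lies in $S$. This contradicts the definition of $d_0$.

Now put $\omega(t)=t+\sup_{s>0}G(s)\min\{1,t/s\}\ge G(t)$. This function is strictly increasing and $\omega(t)/t$ is nonincreasing, so it is continuous for $t>0$. Finally, $\omega(t)\le t+\max\{G(\sqrt t),d_0\sqrt t\}\to0$ as $t\to0$. ∎

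For $k\in\{1,2,\dots,\infty\}$ and $\delta\ge0$ with $(k,\delta)\ne(\infty,0)$, let $\varepsilon(k,\delta)$ be the least $t>0$ such that

$$d\,\omega(t)\le kt^2,\qquad \delta^2d\,\omega(t)\le t^4.\tag{3}$$

It exists because $\omega(t)/t^2$ and $\omega(t)/t^4$ decrease continuously from $\infty$ to $0$. Define

$$E_\omega(k,\delta)=\min\Big\{d,\sqrt{d\,\omega(\varepsilon(k,\delta))}\Big\}.$$

Each fixed $t>0$ satisfies (3) for large $k$ and small $\delta$. Hence $E_\omega(k,\delta)\to0$ as $k\to\infty$ and $\delta\to0$. If $\omega(t)=\max\{t,\kappa t^\theta\}$ with $0<\theta\le1$ and $\kappa\ge1$, then for large $k$ and small $\delta$

$$E_\omega(k,\delta)=\max\Big\{(d\kappa)^{\frac1{2-\theta}}k^{-\frac{\theta}{4-2\theta}},\ (d\kappa)^{\frac2{4-\theta}}\delta^{\frac{\theta}{4-\theta}}\Big\}.\tag{4}$$

Next we describe the data. An *observation of $A_i$ at $x$ with level $\delta\ge0$* is a triple $(y,v,\mu)\in H\times H\times(0,1]$ such that

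$$\|v+\mu(y-x)\|\le\sigma\max\{\|v\|,\mu\|x-y\|\},\qquad \operatorname{dist}(v,A_i(y))\le\mu\delta.\tag{5}$$

For $\delta=0$ this is the inexact proximal step of [3, 6], after dividing the operators by the upper bound $\overline\mu$ of the proximal parameters. No structure is imposed on the noise.

A *cut* is a function

$$q(z)=a\|z-x_0\|^2+\langle g,z-x_0\rangle+c,\qquad a=a(q)\ge0,$$

that is nonnegative on $S$. If $a\le1/2$, the function $\|z-x_0\|^2-q(z)$ has the minimizer and the minimum value

$$X(q)=x_0+\frac{g}{2(1-a)},\qquad \Phi(q)=-c-\frac{\|g\|^2}{4(1-a)}.\tag{6}$$

Given an observation, put $u=v/\mu$ and $p=x-y$. Its *depth* is

$$s=\frac{(\langle u,p\rangle-\delta\|p\|)_+}{\|u\|}\qquad(s=0\text{ if }u=0).$$

If $s>0$, put $n=u/\|u\|$, $\gamma=\delta/\|u\|$ and

$$h(z)=\begin{cases}\langle n,x-z\rangle-s,&\delta=0,\\[1mm] \langle n,x-z\rangle-\dfrac s2+\dfrac{\gamma^2}{2s}\|z-x\|^2,&\delta>0.\end{cases}\tag{7}$$

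Thus an exact observation excludes a half-space, while a noisy one excludes only a ball.

**Lemma 2.2.** *Every observation satisfies $\tau\|x-J_i(x)\|\le2s+3\delta$. If $s>0$, then $\gamma<1$, $\gamma\le\delta/(\tau s)$, and $h$ is a cut.*

*Proof.* Let $m=\max\{\|u\|,\|p\|\}$, so that $\|u-p\|\le\sigma m$. Since $\langle u,p\rangle=\|u\|^2-\langle u,u-p\rangle=\|p\|^2-\langle p,p-u\rangle$, we have

$$\langle u,p\rangle\ge\tau m^2.\tag{8}$$

Consequently $\|u\|\ge\tau m$ and $\tau m-\delta\le s\le m$.

Choose $v'\in A_i(y)$ with $\|v'-v\|\le\mu\delta$. As $y=J_i(y+v')$ and $\mu\le1$,

$$\|x-J_i(x)\|\le\|p\|+\|y-J_i(y)\|\le\|p\|+\|v'\|\le2m+\delta.$$

Together with $\tau m\le s+\delta$, this gives the first assertion.

Let $s>0$. Then $\delta\|p\|<\|u\|\|p\|$, so $\gamma<1$. Also $\|u\|\ge\tau s$, so $\gamma\le\delta/(\tau s)$. For $z\in S$, monotonicity gives $\langle v',y-z\rangle\ge0$, whence

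$$\langle u,y-z\rangle\ge-\delta\|y-z\|\ge-\delta\|p\|-\delta\|z-x\|.$$

Therefore $\langle n,x-z\rangle+\gamma\|z-x\|\ge s$. It remains to use $\gamma\|z-x\|\le s/2+\gamma^2\|z-x\|^2/(2s)$. ∎

**Algorithm 2.1.** *Start from $x_0$, the cut $w_0=0$ and $b_0=0$. Each processor keeps a record of at most one observation, initially empty. Iteration $k\ge0$ is as follows.*

* *In parallel, processor $i$ either makes an observation of $A_i$ at $x_k$ with a known level $\delta_k^i$, or is idle, in which case we put $\delta_k^i=\infty$. A new observation replaces the recorded one unless the latter has a smaller level.*
* *If some record is empty, make a null step. Otherwise let $\widehat\delta_k$ be the largest level and $s_k$ the largest depth of the $N$ recorded observations. If $s_k=0$ or $s_k<\widehat\delta_k$, make a null step.*
* *Otherwise form the cut $h_k$ by (7) from a recorded observation of depth $s_k$, and find a maximizer $q_k$ of $\Phi$ on the set*
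$$Q_k=\{q=\alpha w_k+\lambda h_k:\ \alpha,\lambda\ge0,\ a(q)\le1/2\}.\tag{9}$$
* *If $\Phi(q_k)<b_k+s_k^2/64$, make a null step. Otherwise make a serious step: set*
$$w_{k+1}=q_k,\qquad b_{k+1}=\Phi(q_k),\qquad x_{k+1}=X(q_k),$$
*and empty all records.*

*A null step ends the iteration with $(w_{k+1},b_{k+1},x_{k+1})=(w_k,b_k,x_k)$ and keeps the records.*

By (6), problem (9) is an explicit concave program in two real variables. The algorithm uses neither $d$ nor $\omega$.

**Lemma 2.3.** *The algorithm is well defined, each $w_k$ is a cut with $a(w_k)\le1/2$, and*

$$\|x_k-x_0\|^2\le b_k\le b_{k+1},\qquad b_k+\tfrac12\|x_k-x^\dagger\|^2\le d_0^2.\tag{10}$$

*Proof.* Suppose that $w_k$ is a cut. Then all elements of $Q_k$ are cuts. The set $Q_k$ is a polyhedron in a space of dimension at most two, and it contains $0$. If $q\in Q_k$ and $\Phi(q)\ge\Phi(0)=0$, then (6) and $q(x^\dagger)\ge0$ give

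$$\|g\|^2/4\le-c\le d^2/2+d\|g\|.$$

Hence these $q$ form a compact set, and $\Phi$ attains its maximum on $Q_k$. The first two assertions follow by induction.

For all $k$ and $z$ we have

$$\|z-x_0\|^2-w_k(z)=b_k+(1-a(w_k))\|z-x_k\|^2.\tag{11}$$

Taking $z=x^\dagger$ proves the last inequality in (10). The inequality $b_k\le b_{k+1}$ is built into the algorithm.

The first inequality in (10) holds for $k=0$ and is preserved by null steps. At a serious step, $tq_k\in Q_k$ for $0\le t\le1$, so by (6)

$$0\le\frac{d}{dt}\Phi(tq_k)\Big|_{t=1}=-q_k(x_{k+1})=b_{k+1}-\|x_{k+1}-x_0\|^2.\qquad∎$$

From now on $\omega$ satisfies (2). Put $r_k=r(x_k)$ and $\Delta_k=d_0^2-b_k$. By (2) and (10),

$$\max\{\Delta_k,\ b_k-\|x_k-x_0\|^2\}\le d_0^2-\|x_k-x_0\|^2\le2d\,\omega(r_k),\tag{12}$$

and $r_k\le\|x_k-x^\dagger\|\le2d$.

**Lemma 2.4.**

*i. At every serious step, $\Delta_k-\Delta_{k+1}\ge\tau^2r_k^2/1600$.*

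*ii. Iteration $k$ is serious if no record is empty, $r_k>0$, and*

$$\widehat\delta_k^{\,2}\,d\,\omega(r_k)\le2^{-11}\tau^6r_k^4.\tag{13}$$

*Proof.* We take $x_0=0$ and drop the index $k$. All recorded observations were made at $x$, so Lemma 2.2 gives $\tau r\le2s+3\widehat\delta$. At a serious step $\widehat\delta\le s$, hence $s\ge\tau r/5$. This proves i.

Assume (13). Since $d\omega(r)\ge r^2/2$, we get $\widehat\delta\le\tau r/32$, and therefore $s\ge\tau r/4>\widehat\delta$. So problem (9) is reached. By Lemma 2.2 and (13),

$$\frac{\gamma^2}{s^2}\le\frac{256\,\widehat\delta^2}{\tau^6r^4}\le\frac1{8d\omega(r)},\qquad \frac{\gamma^2}{s}\le\frac{64\,\widehat\delta^2}{\tau^5r^3}\le\frac1{32d}.$$

Put $\beta=a(h)=\gamma^2/(2s)$. With (12) and $\|x\|\le d$, these inequalities yield

$$2\beta(b-\|x\|^2)\le s/4,\qquad4\beta\|x\|\le1/16.\tag{14}$$

Choose $\lambda=s/8$ and $\alpha=1-2\lambda\beta=1-\gamma^2/8>0$. The cut $q=\alpha w+\lambda h$ has $a(q)\le\alpha/2+\lambda\beta=1/2$, so it is admissible in (9). Consider

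$$L(z)=\|z\|^2-q(z)=\alpha\big(\|z\|^2-w(z)\big)+2\lambda\beta\|z\|^2-\lambda h(z).$$

Using (11), (14) and $h(x)\le-s/2$, we find

$$L(x)\ge b-2\lambda\beta(b-\|x\|^2)+\frac{\lambda s}2\ge b+\frac{\lambda s}4,\qquad \|\nabla L(x)\|=\lambda\|4\beta x+n\|\le\frac{17}{16}\lambda.$$

The coefficient of $\|z\|^2$ in $L$ is at least $1/2$. Hence

$$\Phi(q)=\min L\ge L(x)-\tfrac12\|\nabla L(x)\|^2\ge b+\frac{\lambda s}4-\lambda^2=b+\frac{s^2}{64},$$

and the step is serious. ∎

A finite interval of iteration numbers is called a *$\delta$-sweep* if, for every $i$, it contains an index $j$ with $\delta_j^i\le\delta$. When all levels are at most $\delta$, each single iteration is a $\delta$-sweep.

**Theorem 2.1.** *Let the operators $A_i$ be maximal monotone, let $S\ne\emptyset$, and let $\{x_k\}$ be generated by Algorithm 2.1.*

*i. For arbitrary noise levels, $\|x_k-x_0\|\le\|x^\dagger-x_0\|$ for all $k$.*

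*ii. Let $\omega$ be any modulus satisfying (2). If $\{0,\dots,K-1\}$ contains $k\ge1$ disjoint $\delta$-sweeps, then*

$$\|x_K-x^\dagger\|\le\frac{114}{1-\sigma}\,E_\omega(k,\delta).\tag{15}$$

*iii. The sequence $\{x_k\}$ converges strongly to $x^\dagger=P_S(x_0)$ provided that*

$$\liminf_{k\to\infty}\delta_k^i=0,\qquad i=\overline{1,N}.\tag{16}$$

*iv. If $H\neq\{0\}$ and prescribed levels $\delta_k^i$ violate (16), then there are a consistent system of continuous monotone operators and observations with these levels for which $x_k\not\to x^\dagger$.*

*Proof.* Item i follows from (10).

For ii, let $\varepsilon=\varepsilon(k,\delta)$ and $\Omega=d\omega(\varepsilon)$. Suppose that $\Delta_K>6400\,\Omega/\tau^2$. For $j\le K$ we have $\Delta_j\ge\Delta_K$, so (12) gives $r_j>\varepsilon$. Since $\omega(t)/t$ is nonincreasing,

$$\frac{r_j}{\varepsilon}\ge\frac{\omega(r_j)}{\omega(\varepsilon)}\ge\frac{\Delta_j}{2\Omega}>\frac{3200}{\tau^2}.\tag{17}$$

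The second inequality in (3) now yields

$$\frac{\delta^2d\,\omega(r_j)}{r_j^4}\le\Big(\frac{\varepsilon}{r_j}\Big)^3\le2^{-11}\tau^6.$$

It follows that each of the $k$ sweeps contains a serious step. Indeed, otherwise the records are not emptied during the sweep. Then $\widehat\delta_j\le\delta$ at its last iteration $j$, and this iteration is serious by Lemma 2.4, a contradiction.

At a serious step $j<K$, Lemma 2.4, (17) and the first inequality in (3) give

$$\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\ge\frac{\Delta_j-\Delta_{j+1}}{\Delta_j^2}\ge\frac{\tau^2\varepsilon^2}{6400\,\Omega^2}\ge\frac{\tau^2}{6400\,k\,\Omega}.$$

Summing over the serious steps, we obtain $\Delta_K\le6400\,\Omega/\tau^2$, contrary to our supposition.

Thus, by (10), $\|x_K-x^\dagger\|^2\le2\Delta_K\le12800\,\Omega/\tau^2$. As also $\|x_K-x^\dagger\|\le2d$, estimate (15) follows.

Under (16), for every $\delta>0$ there are infinitely many disjoint $\delta$-sweeps. So iii follows from ii and Lemma 2.1.

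For iv, choose $i$, $k_0$ and $t>0$ with $\delta_k^i\ge t$ for all $k\ge k_0$. Let the other operators be zero, fix a unit vector $e$, and take for $A_i$ the operator

$$A^T(x)=\max\{-1,\langle x-x_0,e\rangle-T\}\,e,\qquad T>0.$$

Then $x^\dagger=x_0+Te$. Generate the observations by exact proximal steps with $\mu=1$. If $T\ge\langle x-x_0,e\rangle+2$, the observation of $A^T$ at $x$ is $(x+e,-e,1)$. By induction, the first $k_0$ iterations are the same for all $T$ greater than some $T_0$.

Fix $T>T_0$. Since $\|A^T(x)-A^{T+t}(x)\|\le t$ for all $x$, the whole run for $A^T$ is also an admissible run for $A^{T+t}$. It cannot converge both to $x_0+Te$ and to $x_0+(T+t)e$. ∎

**Remark 2.1.** If all $\delta_k^i=0$, Algorithm 2.1 produces the iterates of [6, Algorithm 2.1]. Indeed, all cuts are then affine, and by Lemma 2.4 every step with $x_k\notin S$ is serious. The set $\{h_k\ge0\}$ is the farthest from $x_k$ of the $N$ half-spaces $\{z:\langle z-y,v\rangle\le0\}$.

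Suppose that $w_k(z)=2\langle x_k-x_0,z-x_k\rangle$, as is true for $k=0$. Then $\{w_k\ge0\}$ is the set $W_k$ of [6], and (9) is the Lagrange dual of the problem of projecting $x_0$ onto $\{h_k\ge0\}\cap W_k$. Hence $x_{k+1}$ is this projection. The optimality conditions give $w_{k+1}(x_{k+1})=0$ and $\nabla w_{k+1}=2(x_{k+1}-x_0)$, which completes the induction.

So the main theorem of [6] is the case $\delta_k^i\equiv0$ of item iii.

The next statement covers the noise model of [6, Section 3], without inverse-strong monotonicity and without any condition on how fast the noise decays.

**Corollary 2.1.** *Let $A_i,A_{k,i}:H\to H$ be continuous and monotone, let $S\ne\emptyset$, and suppose that*

$$\|A_{k,i}(x)-A_i(x)\|\le\eta_k^i\,\Gamma(\|x\|)\qquad\forall x\in H,$$

*where $\Gamma$ is positive and nondecreasing. In Algorithm 2.1 take $\mu=1$, any $y_k^i$ such that $v=A_{k,i}(y_k^i)$ satisfies the first inequality in (5), and $\delta_k^i=\eta_k^i\Gamma(\|y_k^i\|)$. If $\liminf_k\eta_k^i=0$ for each $i$, then $x_k\to x^\dagger$.*

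*Proof.* Fix $i$, and write $y=y_k^i$ and $m=\max\{\|v\|,\|x_k-y\|\}$. By (8) and the monotonicity of $A_{k,i}$,

$$\tau m^2\le\langle v,x_k-x^\dagger\rangle+\langle A_{k,i}(x^\dagger),x^\dagger-y\rangle\le2dm+\eta_k^i\Gamma(\|x^\dagger\|)(m+2d).$$

Along a subsequence on which $\eta_k^i\to0$, the numbers $m$ are therefore bounded, and so are the points $y_k^i$. Hence (16) holds. ∎

## 3. Order optimality of the method

In this section $H$ is separable and infinite-dimensional, $N\ge2$, and $x_0=0$. Let $\mathcal P(d,\omega)$ be the class of consistent systems of operators $A_i:H\to H$ such that $\|x^\dagger\|\le d$ and, for all $x,x'\in H$,

$$\langle A_i(x)-A_i(x'),x-x'\rangle\ge\tfrac14\|A_i(x)-A_i(x')\|^2,\tag{18}$$

$$\operatorname{dist}(x,S)\le\omega(r(x)).\tag{19}$$

The data are $\widetilde A_i=A_i+f_i$, where the $f_i$ are fixed vectors with $\|f_i\|\le\delta$. These assumptions are stronger than those of Theorem 2.1, which makes the lower bound stronger.

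A *query* is a triple $(i,\lambda,x)$ with $\lambda\in[0,1]$. Its answer is $(y,\widetilde A_i(y))$, where $y+\lambda\widetilde A_i(y)=x$. The choice $\lambda=0$ is an evaluation of the operator.

A *method with $k$ rounds* makes a finite list of queries in each round and finally returns a point $\widehat x$. The lists and the output are arbitrary measurable functions of a random seed and of the answers in earlier rounds. They may depend on $d,\omega,\delta$ and $k$. For $k=\infty$ we require only that, for all admissible data from the class, the method stops almost surely.

**Lemma 3.1.** *Let $Z$ be a random finite list of vectors, $V$ a finite-dimensional subspace, and $t,\pi>0$. There is a nonrandom unit vector $e\perp V$ such that $\max_{z\in Z}|\langle z,e\rangle|\le t$ with probability at least $1-\pi$.*

*Proof.* Along an orthonormal sequence in $V^\perp$ the maximum tends to zero for every outcome, by Bessel's inequality. Hence it tends to zero in probability. ∎

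**Theorem 3.1.** *Let $H$ be separable and infinite-dimensional, $N\ge2$, $d>0$, and let $\omega$ be a modulus. Let $1\le k\le\infty$ and $\delta\ge0$, with $(k,\delta)\ne(\infty,0)$. For every method with $k$ rounds for the class $\mathcal P(d,30\omega)$, there are a system in this class and data with noise at most $\delta$ such that, with probability at least $1/2$,*

$$\|\widehat x-x^\dagger\|\ge E_\omega(k,\delta)/16.$$

*Proof.* Write $E=E_\omega(k,\delta)$, and define $\varepsilon\le\varepsilon(k,\delta)$ by $d\omega(\varepsilon)=E^2$. Then $\varepsilon\le E^2/d\le E\le d$. One of the inequalities (3) is an equality at $\varepsilon(k,\delta)$. By the monotonicity of $\omega(t)/t^2$ and $\omega(t)/t^4$, at least one of the following cases occurs:

$$\text{(a)}\quad k<\infty\ \text{ and }\ k\varepsilon^2\le E^2;\qquad\qquad\text{(b)}\quad\varepsilon^2\le\delta E.$$

Put $\rho=\varepsilon/8$, $D=d/2$ and $M=\omega(\varepsilon)/\varepsilon=E^2/(d\varepsilon)\ge1$. The properties of a modulus give

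$$M\min\{\varepsilon,t\}\le\omega(t)\qquad\forall t\ge0.\tag{20}$$

Fix orthonormal vectors $e_{-1},e_0$. Further orthonormal vectors $e_1,e_2,\dots$ will be chosen depending on the method. Denote the coordinates of $x$ by $\xi=\langle x,e_{-1}\rangle$, $\eta=\langle x,e_0\rangle$ and $\zeta_j=\langle x,e_j\rangle$. In both cases the system has the form

$$A_1(x)=-\sum_{j=1}^np_j(x)e_j-\frac{\varphi(x)}Me_{-1}+(\eta-\varphi(x))e_0,\qquad A_2=I-P_C,\qquad A_i=0\quad(i>2),$$

where $C\subset\{\eta=0\}$ is closed and convex.

The operator $A_2$ satisfies (18), and $\|A_2(x)\|=2\|x-J_2(x)\|\le2r(x)$. Once (18) is verified for $A_1$, this operator is $4$-Lipschitz. Since $A_1(J_1(x))=x-J_1(x)$, we then have

$$\|A_1(x)\|\le5r(x),\qquad\varphi(x)\le|\eta-\varphi(x)|+|\eta|\le7r(x).\tag{21}$$

Below, $\Delta$ denotes the difference of the values at two points, and $Y=\Delta\eta-\Delta\varphi$. Note that $\|\Delta A_1\|^2\le\sum_j(\Delta p_j)^2+(\Delta\varphi)^2+Y^2$.

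**Case (a).** The data will be exact. Let $n=2\lfloor E^2/\varepsilon^2\rfloor$, so that $n\ge2k$ and $E^2\le n\varepsilon^2\le2E^2$. For $j=\overline{1,n}$ define

$$c_j=\rho\Big(2-\frac jn\Big),\qquad \ell_j=c_j-\zeta_j-\frac{\xi-D}M,\qquad p_j=\frac13\Big(\ell_j-4\sum_{l<j}p_l\Big)_+.$$

Let $\varphi=\sum_jp_j$ and $C=\{\xi\ge D,\ \eta=0,\ \zeta_j\ge-\rho\ \ (j=\overline{1,n})\}$.

*Step 1: inequality (18).* The functions

$$t_j=3p_j+4\sum_{l<j}p_l-\ell_j$$

satisfy $t_j\ge0$ and $p_jt_j=0$. Hence $\Delta p_j\Delta t_j\le0$, and

$$\sum_j\Delta p_j\Delta\ell_j\ge3\sum_j(\Delta p_j)^2+4\sum_{l<j}\Delta p_l\Delta p_j=\sum_j(\Delta p_j)^2+2(\Delta\varphi)^2.$$

Therefore

$$\langle\Delta A_1,\Delta x\rangle=\sum_j\Delta p_j\Delta\ell_j+Y^2+Y\Delta\varphi\ge\tfrac12\|\Delta A_1\|^2.$$

*Step 2: the error bound and the solution.* We have $S=\{x\in C:\ell_j(x)\le0\ \forall j\}$. Given $x$, let $x'=P_C(x)$. This projection does not decrease $\xi$ or $\zeta_j$. Thus $\ell_j(x')\le\ell_j(x)\le4\varphi(x)\le28r(x)$, by $t_j\ge0$ and (21). Also $\ell_j(x')\le3\rho\le\varepsilon$.

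Hence $x'+M\min\{\varepsilon,28r(x)\}e_{-1}\in S$, and (20) gives

$$\operatorname{dist}(x,S)\le2r(x)+28\omega(r(x))\le30\omega(r(x)).$$

The point $x^*=De_{-1}+\sum_jc_je_j$ lies in $S$, and $\sum_jc_j\le n\varepsilon/4\le MD$. For $x\in S$ it follows that

$$\langle x^*,x-x^*\rangle=D(\xi-D)+\sum_jc_j(\zeta_j-c_j)\ge(\xi-D)\Big(D-\frac1M\sum_jc_j\Big)\ge0.$$

So $x^\dagger=x^*$, and $\|x^\dagger\|^2\le d^2/4+4n\rho^2\le d^2$. The system belongs to $\mathcal P(d,30\omega)$.

*Step 3: a round reveals at most one direction.* For $m<n$, the *$m$-th truncated system* is defined by the same formulas and the same $c_j$, using only the indices $j\le m$. It is continuous and monotone, and it does not involve $e_{m+1},\dots,e_n$.

Put $t=\rho/(2n)$. We claim that if $|\zeta_j(x)|\le t$ for all $j\ge m$, then every query at $x$ has the same answer for the full and the truncated system.

Let $y$ be the point returned by the truncated system. Then $\zeta_j(y)=\zeta_j(x)\ge-\rho$ for $j>m$, which settles the case $i=2$. For $i=1$ we also have $\zeta_m(y)=\zeta_m(x)+\lambda p_m(y)$. Since $\lambda\le1$ and $t_m(y)\ge0$, for $j>m$ we get

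$$\ell_j(y)\le\ell_m(y)-\frac\rho n+2t+\lambda p_m(y)\le\ell_m(y)+p_m(y)\le4\sum_{l\le m}p_l(y).$$

Thus $p_j(y)=0$ for all $j>m$. The full and truncated operators agree at $y$, and the claim follows from uniqueness of the proximal point.

*Step 4: choice of the directions.* Consider the auxiliary run in which round $m$ is answered by the $m$-th truncated system. Its queries in rounds $1,\dots,m$ depend only on the seed and on $e_{-1},\dots,e_{m-1}$.

For $m=1,\dots,k$ in turn, choose $e_m$ orthogonal to the preceding vectors by applying Lemma 3.1 to these queries, with the above $t$ and $\pi=1/(2n)$. Choose $e_{k+1},\dots,e_n$ in the same way, applying the lemma to all the queries together with the output.

With probability at least $1/2$, all $n$ conclusions of the lemma hold. On this event Step 3 shows, by induction on the rounds, that the auxiliary run is the true run. Since $c_j\ge\rho$ and $t\le\rho/4$,

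$$\|\widehat x-x^\dagger\|^2\ge\sum_{j>k}(c_j-t)^2\ge\frac n2\Big(\frac{3\rho}4\Big)^2\ge\frac{9E^2}{2048}\ge\frac{E^2}{256}.$$

**Case (b).** Take $n=1$, and write $\zeta=\zeta_1$ and $p=p_1$. Put

$$a=\frac\varepsilon E\le1,\qquad\nu=a\rho\le\min\{\delta,E/8\},\qquad\zeta^*=2\nu+\frac\rho a=2\nu+\frac E8\le\frac{3E}8.$$

Define

$$\ell=\rho-a(\zeta-2\nu)_+-\frac{\xi-D}M,\qquad\varphi=\min\{\rho,\ell_+\},\qquad p=\min\{\nu,\ a\varphi+(2\nu-\zeta)_+\},$$

and $C=\{\xi\ge D,\ \eta=0,\ \zeta\ge-\nu\}$.

*Step 1: inequality (18).* The space is covered by the three sets

$$\{\zeta\ge2\nu,\ p=a\varphi\},\qquad\{\zeta\le2\nu,\ p=\nu\},\qquad\{\zeta\le2\nu,\ p=a\varphi+2\nu-\zeta\},$$

each of which is a finite union of closed polyhedra. For two points in the same set, substitution gives

$$-\Delta p\,\Delta\zeta-\Delta\varphi\,\Delta\xi/M=\Delta\varphi\,\Delta\ell+\Delta p\,(\Delta p-a\Delta\varphi).$$

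Moreover $\Delta\varphi\Delta\ell\ge(\Delta\varphi)^2$, because $\varphi$ is the projection of $\ell$ onto $[0,\rho]$. Using the inequality $|uv|\le u^2/3+3v^2/4$ twice, we obtain

$$\langle\Delta A_1,\Delta x\rangle\ge(\Delta\varphi)^2+(\Delta p)^2+Y^2-|\Delta\varphi|\,(|\Delta p|+|Y|)\ge\tfrac14\|\Delta A_1\|^2.$$

An arbitrary segment splits into finitely many pieces, each contained in one of the three sets. Let $\lambda_l>0$ be their relative lengths and $g_l$ the increments of $A_1$ along them. By the Cauchy–Schwarz inequality,

$$\langle\Delta A_1,\Delta x\rangle=\sum_l\langle g_l,\Delta x\rangle\ge\frac14\sum_l\frac{\|g_l\|^2}{\lambda_l}\ge\frac14\|\Delta A_1\|^2.$$

*Step 2: the error bound and the solution.* Here

$$S=\{x\in C:\ \zeta\ge2\nu,\ \ell\le0\}=\{x\in C:\ \zeta\ge2\nu,\ a(\zeta-\zeta^*)+(\xi-D)/M\ge0\}.$$

For $x'=P_C(x)$ we have $\ell(x')\le\min\{\rho,\ell(x)\}\le\varphi(x)$ and

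$$(2\nu-\zeta(x'))_+=\min\{3\nu,(2\nu-\zeta(x))_+\}\le3p(x).$$

Hence $x'+M\varphi(x)e_{-1}+3p(x)e_1\in S$. By (20), (21) and $\varphi\le\varepsilon$,

$$\operatorname{dist}(x,S)\le2r(x)+7\omega(r(x))+15r(x)\le30\omega(r(x)).$$

The point $x^*=De_{-1}+\zeta^*e_1$ lies in $S$. Since $aM=E/d$, for $x\in S$ we get

$$\langle x^*,x-x^*\rangle\ge(\xi-D)(D-\zeta^*d/E)\ge0.$$

Thus $x^\dagger=x^*$ and $\|x^\dagger\|\le d$. The system belongs to $\mathcal P(d,30\omega)$.

*Step 3: the noise hides $e_1$.* Let $(B_i)$ be the system obtained by deleting the term $-pe_1$ from $A_1$, the term containing $\zeta$ from $\ell$, and the constraint on $\zeta$ from $C$. It does not involve $e_1$. The computations above, with these terms omitted, give (18) and the same error bound. Its solution set is $\{\xi\ge D+M\rho,\ \eta=0\}$, and $D+M\rho\le d$.

So $(B_i)\in\mathcal P(d,30\omega)$, and the method stops almost surely on the data $(B_i)$. Apply Lemma 3.1 to all queries and the output of this run, with $t=\nu$ and $\pi=1/2$, to choose $e_1\perp e_{-1},e_0$.

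Now take the data $\widetilde A_1=A_1+\nu e_1$ and $\widetilde A_i=A_i$ for $i\ge2$. On the slab $|\zeta|\le\nu$ we have $p=\nu$, and hence $\widetilde A_i=B_i$ for all $i$. The resolvents of $B_i$ do not change $\zeta$. Therefore, with probability at least $1/2$, the runs on $(\widetilde A_i)$ and $(B_i)$ coincide and the output lies in the slab. Then $\|\widehat x-x^\dagger\|\ge\zeta^*-\nu\ge E/8$. ∎

**Corollary 3.1.** *In the setting of Theorem 3.1, suppose that $\omega(t)\ge30t$ for all $t$. The best accuracy that a method with $k$ rounds can guarantee on $\mathcal P(d,\omega)$, for noise at most $\delta$ and with probability greater than $1/2$, lies between $E_\omega(k,\delta)/480$ and $114\,E_\omega(k,\delta)$.*

*Proof.* For the upper bound use Algorithm 2.1 with $\mu=1$, $\sigma=0$ and $\delta_k^i=\delta$. Each iteration is one round of $N$ queries. If $k=\infty$, stop after a finite number $k'$ of rounds with $E_\omega(k',\delta)=E_\omega(\infty,\delta)$.

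For the lower bound apply Theorem 3.1 to the modulus $\omega'=\omega/30$. Since $\omega(30t)\le900\,\omega'(t)$, the number $30t$ satisfies (3) for $\omega$ whenever $t$ satisfies it for $\omega'$. Hence $E_\omega\le30E_{\omega'}$. ∎

**Remark 3.1.** The restriction $\lambda\le1$ was used only in case (a). Thus the lower bound $E_\omega(\infty,\delta)/16$ also holds for methods with arbitrarily large proximal steps. Both constructions use two equations, and no optimality is claimed for $N=1$.

## 4. Examples

**Example 4.1.** A single, arbitrarily small error can destroy the unmodified method of [3, 6]. Let $H=\mathbb R$, $N=1$, $A(x)=x-1$, $x_0=0$, $\mu=1$ and $\sigma=0$. With exact data $x_k=1-2^{-k}$.

At iteration $n$ only, replace $A(x)$ by $x-1-2^{1-n}$. Then $x_{n+1}=1+2^{-n-1}$. The two half-spaces at the next iteration are

$$\big(-\infty,(1+x_{n+1})/2\big]\qquad\text{and}\qquad[x_{n+1},\infty).$$

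They are disjoint, so the method breaks down. By contrast, Algorithm 2.1 converges to $1$ even if the noise level is $1/\ln(k+2)$ when $k$ is a power of two and is arbitrarily large at all other iterations.

**Example 4.2.** Let $A_i(x)=T_ix-f_i$ be a consistent system with bounded linear monotone operators $T_i$, for instance a system of Fredholm equations of the first kind. An error bound such as (19) generally fails for ill-posed systems of this type. Suppose, however, that $0\ne x^\dagger-x_0=\sum_iT_i^*u_i$. Then

$$d_0(d_0-\|x-x_0\|)\le\langle x^\dagger-x_0,x^\dagger-x\rangle=-\sum_i\langle u_i,A_i(x)\rangle\le r(x)\sum_i(1+\|T_i\|)\|u_i\|.$$

So (2) holds with a linear modulus. If all levels are at most $\delta$, then (4) and (15) give

$$\|x_k-x^\dagger\|=O(k^{-1/2}+\delta^{1/3}),$$

without knowledge of the $u_i$ and without early stopping. The lower bound of Section 3 concerns nonlinear systems and does not apply to this linear subclass.

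## 5. Conclusion

Replacing excluded half-spaces by excluded balls, and allowing null steps, turns the parallel projection-proximal point method into a regularization method while leaving it unchanged for exact data. For consistent systems with known noise levels, strong convergence is guaranteed exactly when the levels of each equation have lower limit zero. For at least two equations, under the assumptions of Corollary 3.1, the resulting accuracy is optimal up to an absolute factor in both the number of parallel rounds and the noise level.
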